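# Optimal forecasting under sampling not at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to learn the optimal forecast of a continuous-time process from sparsely observed trajectories when the sampling is not at random. The observation times may depend on hidden variables, and every observation may affect both the process and the later observation times. We show that the optimal forecast is identified whenever the sampling intensity is positive, bounded and does not jump at observation times. If the intensity lies in $[a,b]$ and is $\beta$-Hölder after observations, a reweighted squared loss competes with a finite class of forecasters up to error $\varepsilon$ using $\exp(O(\frac{b}{a\beta}\log^2\frac1\varepsilon))$ trajectories. For $b\ge 2a$ this is optimal up to an absolute constant in the exponent. If an observation can move the intensity by $\kappa$, the best accuracy attainable with unlimited data is $\kappa^\gamma$ up to logarithmic factors, where $\gamma=\frac4\pi\arctan\sqrt{a/b}$. No regularity of the forecasted process is needed.

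## 1 Introduction

In medicine, economics and maintenance, time series are often recorded because of what is happening to them. A patient visits a doctor when symptoms worsen. The visit leads to a treatment, which changes both the course of the disease and the time of the next visit. A forecasting model trained on such records learns the typical state of a patient who is about to be observed, which can be far from the typical state of a patient with the same recorded history.

Vanderschueren et al. (2023) formalised this as a learning problem. Under *sampling at random*, the sampling intensity depends only on recorded data, and they correct the training loss with inverse intensity weights. Under *sampling not at random*, it also depends on hidden variables. They point out that consistent forecasting then needs further assumptions, and leave this case aside. The question is whether the optimal forecast can be learned without modelling the hidden variables or the way they act, and how much data this takes.

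We answer this question in the sparse regime, where the expected number of observations per trajectory stays bounded. Hidden confounding and feedback are allowed together. Apart from bounds $a\le\Lambda\le b$ on the intensity, what matters is the size $\kappa$ of the *immediate* effect of an observation on the intensity.

- If $\kappa=0$, the optimal forecast is identified. With $N$ trajectories and $b\ge2a$, the minimax error is $\exp(-\Theta(\gamma\sqrt{\beta\log N}))$, with absolute constants.
- If $\kappa>0$, the error that remains with unlimited data is $\kappa^{\gamma}$, up to a factor $\log^3(1/\kappa)$. For example, $\gamma=2/3$ when $b=3a$.

Our method weights each observation by a function of the number of observations that follow it in quick succession. The probability of such a run is approximately a power of the hidden intensity. A signed combination of run indicators is therefore almost unbiased for the inverse intensity, even though the intensity of an individual trajectory cannot be estimated consistently.

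### 1.1 Related work

Herrera et al. (2021) proved that a neural forecaster trained on irregular observations converges to the conditional expectation when the observation times are independent of the process. Andersson et al. (2024) weakened this to conditional independence given past observations. Together with Vanderschueren et al. (2023), who build on the inverse intensity weights of Lin et al. (2004), these are the closest works in machine learning. None of them covers hidden confounding of the observation times.

In biostatistics, such confounding is usually handled by joint models with shared random effects (Liang et al., 2009; Yang et al., 2026) or by sensitivity analysis (Gao et al., 2026); see Pullenayegum and Lim (2016) for a review. Díaz (2026) obtains identification in a self-censoring model through shadow-variable restrictions. By contrast, we put no structure on the dependence between the intensity and the process, and use no auxiliary variables.

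Without feedback, identification follows from the classical fact that the law of a Cox process determines the law of its directing measure (Kallenberg, 2017). With feedback, the observation times no longer form a Cox process. Separating feedback from hidden heterogeneity is an old difficulty in duration analysis (Heckman and Borjas, 1980), where repeated spells are known to identify proportional hazards models (Honoré, 1993).

Several of our techniques have precedents. Signed weights for unobserved events go back to Good and Toulmin (1956). Wu and Yang (2019) pair polynomial approximation with moment matching to estimate the unseen. Complex analysis and duality give sample complexity exponents in population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). Realising a prescribed evolution of densities by a flow is due to Moser (1965). To our knowledge, the run-length weights, the feedback mechanisms in the lower bounds and the resulting rates are new.

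### 1.2 Outline of the work

Section 2 describes the setting and proves identification. Section 3 constructs the weights and the objective function, and Section 4 gives their convergence guarantees. Section 5 proves the minimax rates, which are our main result. Section 6 verifies the assumptions for a general family of models.

## 2 Problem setting

### 2.1 Stochastic process and random observation times

A *model* consists of a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,1]},\mathbb P)$ with the following objects.

- $X$ is a predictable process with values in the closed unit ball of $\mathbb R^d$.
- $0<\tau_1<\tau_2<\dots$ are stopping times, the observation times. We set $\tau_0=0$, and $\tau_i=\infty$ if there are fewer than $i$ observations in $[0,1]$.
- $\Lambda$ is their predictable intensity. This means that for every nonnegative predictable process $Z$,
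$$\mathbb E\sum_{i\ge1:\,\tau_i\le1}Z_{\tau_i}=\mathbb E\int_0^1Z_t\Lambda_t\,dt.\tag{1}$$
- $Y_i$ is the value recorded at $\tau_i$. It is $\mathcal F_{\tau_i}$-measurable, with $|Y_i|\le1$ and $\mathbb E[Y_i\mid\mathcal F_{\tau_i-}]=X_{\tau_i}$ on $\{\tau_i\le1\}$. The noiseless case is $Y_i=X_{\tau_i}$.

The filtration may contain arbitrary hidden variables, and $X$ and $\Lambda$ may depend on all earlier observations. Only the pairs $(\tau_i,Y_i)$ are recorded. The training data are $N$ independent copies of this record.

### 2.2 Available information and optimal forecast

Let $O_i=((\tau_1,Y_1),\dots,(\tau_i,Y_i))$, with $O_0=\varnothing$. The history before time $t$ is $H_t:=O_i$ for $\tau_i<t\le\tau_{i+1}$. A *forecaster* is a measurable function $f$ of time and history with values in the unit ball. We identify it with the predictable process $f_t=f(t,H_t)$ and use the norm
$$\|Z\|^2:=\mathbb E\int_0^1|Z_t|^2\,dt .$$
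The *optimal forecast* $\hat X$ is the conditional expectation of $X$ given $(t,H_t)$ under $dt\otimes\mathbb P$. Thus $\hat X_t=\mathbb E[X_t\mid H_t]$ for almost every $t$, and $\|X-f\|^2=\|X-\hat X\|^2+\|f-\hat X\|^2$ for every forecaster $f$.

### 2.3 Assumptions on the intensity

Fix $0<a<b$, $L>0$ and $\beta\in(0,1]$, and let $\kappa\ge0$.

**Assumption 1.** $a\le\Lambda_t\le b$ for all $t$.

**Assumption 2.** For every $i\ge1$ and $u>0$, almost surely on $\{\tau_i+u\le1\}$,
$$\mathbb E\big[\,|\Lambda_{\tau_i+u}-\Lambda_{\tau_i}|\,\mathbf 1_{\{\tau_{i+1}\ge\tau_i+u\}}\;\big|\;\mathcal F_{\tau_i}\big]\le\kappa+Lu^\beta .$$

We write $\mathcal P(\kappa)$ for the class of models that satisfy both assumptions. Since $\Lambda$ is predictable, $\Lambda_{\tau_i}$ is the intensity that triggered observation $i$. Hence $\kappa$ bounds the immediate reaction to that observation. Even when $\kappa=0$, an observation may change $X$ at once, and it may change $\Lambda$ gradually.

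### 2.4 Identification

Identification needs neither a uniform lower bound on the intensity nor a modulus of continuity.

**Proposition 2.1.** *Consider models in which $\Lambda$ is positive and bounded, and $\lim_{t\downarrow\tau_i}\Lambda_t=\Lambda_{\tau_i}$ almost surely on $\{\tau_i<1\}$ for every $i\ge1$. Any two such models with the same law of the record have the same optimal forecast.*

*Proof.* Let $\varphi$ be bounded and measurable, and let $j\ge0$. By (1) and dominated convergence, as $h\downarrow0$,
$$\begin{aligned}\frac1h\,\mathbb E\big[\varphi(O_i)\Lambda_{\tau_{i+1}}^j;\ \tau_i<1,\ \tau_{i+1}\le\tau_i+h\big]&=\mathbb E\Big[\frac{\varphi(O_i)}h\int_{\tau_i}^{\tau_{i+1}\wedge(\tau_i+h)\wedge1}\Lambda_t^{j+1}dt;\ \tau_i<1\Big]\\&\longrightarrow\mathbb E\big[\varphi(O_i)\Lambda_{\tau_i}^{j+1};\ \tau_i<1\big].\end{aligned}$$
On the left, everything except $\Lambda^j_{\tau_{i+1}}$ is a function of $O_{i+1}$. Moreover, $\mathbb P(\tau_i=1)=0$ for all $i$. By induction on $j$, the law of the record therefore determines $\mathbb E[\varphi(O_i)\Lambda^j_{\tau_i};\tau_i\le1]$ for all $i,j,\varphi$. As $\Lambda$ is bounded, it determines the joint law of $(O_i,\Lambda_{\tau_i})$ on $\{\tau_i\le1\}$. By (1) it then determines
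$$\mathbb E\int_0^1\varphi(t,H_t)X_t\,dt=\sum_{i\ge1}\mathbb E\Big[\frac{\varphi(\tau_i,O_{i-1})Y_i}{\Lambda_{\tau_i}};\ \tau_i\le1\Big]$$
for every bounded measurable $\varphi$. The sum converges absolutely because $\mathbb E\sum_{\tau_i\le1}1/\Lambda_{\tau_i}=1$. Together with the law of $(t,H_t)$, these numbers determine $\hat X$. ∎

## 3 Inverse intensity weighting with a hidden intensity

### 3.1 Recall: inverse intensity weighting

By (1), the usual loss $\mathbb E\sum_i|Y_i-f_{\tau_i}|^2$ is minimised by
$$f_t=\frac{\mathbb E[\Lambda_tX_t\mid H_t]}{\mathbb E[\Lambda_t\mid H_t]},$$
which in general differs from $\hat X_t$. Positive weights that depend only on $(t,H_t)$ do not change this minimiser. The weights $1/\Lambda_{\tau_i}$ would remove the bias, but they are not observed. We first approximate $1/x$ by a polynomial with controlled coefficients, and then replace each power of $\Lambda_{\tau_i}$ by an observed quantity.

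### 3.2 Stable approximation on a slit disc

For $R>a$ let $D_R=\{z\in\mathbb C:|z|<R\}$. On $D_R\setminus[a,R)$ define, with principal branches,
$$\Phi_R(z):=\frac4\pi\arctan\sqrt{\frac{R(a-z)}{R^2-az}},\qquad\gamma_R:=\Phi_R(0)=\frac4\pi\arctan\sqrt{\frac aR},\qquad\gamma:=\gamma_b .$$
The fraction maps $D_R$ onto the unit disc and the slit $[a,R)$ onto $(-1,0]$. The function $\frac4\pi\arctan$ maps the unit disc onto the strip $\{|\operatorname{Re}w|<1\}$, and the imaginary diameter onto the imaginary axis. Hence $\operatorname{Re}\Phi_R$ is harmonic with values in $(0,1)$. It tends to $0$ on the slit and to $1$ on $\partial D_R\setminus\{R\}$. In other words, $\gamma_R$ is the harmonic measure of the circle as seen from $0$.

Concavity of $\arctan$ gives
$$\gamma_{R'}\ge\sqrt{R/R'}\;\gamma_R\quad(R'\ge R),\qquad\sqrt{a/b}\le\gamma\le\tfrac4\pi\sqrt{a/b}.\tag{2}$$

**Lemma 3.1.** *Let $\delta\in(0,1)$ and $s\in(0,1]$. Put $k=\lceil s^{-1}\log(1/\delta)\rceil$ and $\varepsilon_0=\delta^{(1-s/2)\gamma}$. There are real numbers $c_0,\dots,c_{k-1}$ such that*
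$$\sup_{x\in[a,b]}\Big|1-\sum_{j<k}c_jx^{j+1}\Big|\le\frac{4\varepsilon_0}s,\qquad|c_j|\,b^{j+1}\le\frac{2\varepsilon_0}\delta\,e^{-s(j+1)} .$$

*Proof.* Let $R=be^s$, $m=\log(1/\delta)$ and
$$F(z):=\frac{\cosh(m\Phi_R(z))}{\cosh(m\gamma_R)} .$$
The function $w\mapsto\cosh(\frac{4m}\pi\arctan w)$ is even and holomorphic on the unit disc, so it is a holomorphic function of $w^2$. Hence $F$ extends holomorphically to all of $D_R$. It is real on $(-R,a)$, and $F(0)=1$.

By (2) we have $\gamma_R\ge(1-s/2)\gamma$, so $\cosh(m\gamma_R)\ge1/(2\varepsilon_0)$. Since $|\cosh w|\le\cosh(\operatorname{Re}w)$, we get $|F|\le2\varepsilon_0$ on $[a,R)$ and $|F|\le2\varepsilon_0/\delta$ on $D_R$.

Write $F(z)=1-\sum_{j\ge0}c_jz^{j+1}$. Cauchy's estimate gives the claimed bound on $c_j$ for every $j\ge0$. On $[a,b]$, the terms with $j\ge k$ contribute at most $\frac{2\varepsilon_0}\delta\frac{e^{-sk}}{e^s-1}\le\frac{2\varepsilon_0}s$. Adding the bound on $|F|$ proves the first claim. ∎

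### 3.3 Run-length weights and objective function

Fix a window $h>0$ with $kh<1$. The *run length* $\rho_i$ of observation $i$ is the largest $j\ge0$ such that the gaps $\tau_{i+1}-\tau_i,\dots,\tau_{i+j}-\tau_{i+j-1}$ are all at most $h$. We define the weights and the loss of one record by
$$w_i:=\sum_{j<k}c_j\,h^{-j}\,\mathbf 1_{\{\rho_i\ge j\}},\qquad\ell(f):=\sum_{i\ge1:\,\tau_i\le1-kh}w_i\,|Y_i-f_{\tau_i}|^2 .\tag{3}$$
Let $\Psi(f)=\mathbb E\,\ell(f)$, and let $\hat\Psi_N(f)$ be the average of $\ell(f)$ over the $N$ training records.

The weights can be negative. They depend on later observation times, but they are used only in training. The forecaster itself sees only the past.

## 4 Convergence guarantees

**Theorem 4.1.** *Consider a model in $\mathcal P(\kappa)$. Choose $h>0$, $s\in(0,1]$ and $\delta$ such that*
$$\frac{\kappa+Lh^\beta}b+bh\le\delta<1,\qquad kh<1,\quad\text{where }k=\lceil s^{-1}\log(1/\delta)\rceil .\tag{4}$$
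*Put $\varepsilon=8s^{-3}\delta^{(1-s/2)\gamma}$ and $V=\frac{2k}b(bh)^{-k}$. Let $\mathcal G$ be a finite class of forecasters and let $\hat f$ minimise $\hat\Psi_N$ over $\mathcal G$. Then*
$$\mathbb E\|\hat f-\hat X\|\le\min_{f\in\mathcal G}\|f-\hat X\|+4\varepsilon+2\sqrt{kh}+5\sqrt{(1+b)V}\,\Big(\frac{\log(2|\mathcal G|)}N\Big)^{1/4}.$$

Here the expectation is over the training data and the norm is over a fresh trajectory. The proof rests on the following lemma, which shows that the weights are almost unbiased even conditionally on the hidden variables.

**Lemma 4.2.** *In the setting of Theorem 4.1 we have $|w_i|\le V$ and, on $\{\tau_i\le1-kh\}$,*
$$\big|\Lambda_{\tau_i}\,\mathbb E[w_i\mid\mathcal F_{\tau_i}]-1\big|\le\varepsilon .$$

*Proof.* Since $\varepsilon_0\le1$ and $bh\le\delta<1$, Lemma 3.1 gives $|c_j|h^{-j}\le\frac2{b\delta}(bh)^{-j}\le\frac2b(bh)^{-k}$ for $j<k$. This proves the first claim.

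Write $\mathbb E_i$ and $\mathbb P_i$ for conditioning on $\mathcal F_{\tau_i}$. We show by induction on $j$, for all $i\ge1$ simultaneously, that
$$\big|h^{-j}\,\mathbb P_i(\rho_i\ge j)-\Lambda_{\tau_i}^j\big|\le j^2b^j\delta\qquad\text{on }\{\tau_i\le1-jh\}.\tag{5}$$
The case $j=0$ is trivial. Let $j\ge1$ and $E=\{\tau_{i+1}\le\tau_i+h\}$. For $A\in\mathcal F_{\tau_i}$ with $A\subset\{\tau_i\le1-h\}$, apply (1) to the predictable process $\mathbf 1_A\mathbf 1_{\{\tau_i<t\le\tau_{i+1}\wedge(\tau_i+h)\}}\Lambda_t^{j-1}$. This gives
$$I_j:=\frac1h\,\mathbb E_i\big[\mathbf 1_E\,\Lambda_{\tau_{i+1}}^{j-1}\big]=\frac1h\,\mathbb E_i\int_0^h\Lambda_{\tau_i+u}^j\,\mathbf 1_{\{\tau_{i+1}\ge\tau_i+u\}}\,du .$$
The case $j=1$ of this identity shows that $\mathbb P_i(E)\le bh$. By Assumption 2 and Fubini's theorem,
$$|I_j-\Lambda_{\tau_i}^j|\le jb^{j-1}(\kappa+Lh^\beta)+b^j\,\mathbb P_i(E)\le jb^j\delta .$$
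Moreover, $\{\rho_i\ge j\}=E\cap\{\rho_{i+1}\ge j-1\}$, and on $E\cap\{\tau_i\le1-jh\}$ we have $\tau_{i+1}\le1-(j-1)h$. Conditioning on $\mathcal F_{\tau_{i+1}}$ and using the induction hypothesis,
$$\big|h^{-j}\,\mathbb P_i(\rho_i\ge j)-I_j\big|\le h^{-1}\,\mathbb P_i(E)\,(j-1)^2b^{j-1}\delta\le(j-1)^2b^j\delta .$$
As $(j-1)^2+j\le j^2$, this proves (5).

Combining (5) with Lemma 3.1, we obtain
$$\big|\Lambda_{\tau_i}\mathbb E_i[w_i]-1\big|\le\frac{4\varepsilon_0}s+\delta\sum_{j<k}j^2|c_j|b^{j+1}\le\frac{4\varepsilon_0}s+2\varepsilon_0\int_0^\infty x^2e^{-sx}dx\le\frac{8\varepsilon_0}{s^3}.\qquad∎$$

*Proof of Theorem 4.1.* For a forecaster $f$, let $D(f)^2=\mathbb E\int_0^{1-kh}|f_t-\hat X_t|^2dt$ and
$$\Delta_i:=|Y_i-f_{\tau_i}|^2-|Y_i-\hat X_{\tau_i}|^2=\big\langle f_{\tau_i}-\hat X_{\tau_i},\ f_{\tau_i}+\hat X_{\tau_i}-2Y_i\big\rangle .$$
All sums below run over $\tau_i\le1-kh$. A predictable process evaluated at $\tau_i$ is $\mathcal F_{\tau_i-}$-measurable, so we may replace $Y_i$ by $X_{\tau_i}$ in $\mathbb E\sum_i\Delta_i/\Lambda_{\tau_i}$. By (1) and the definition of $\hat X$, this expectation equals $D(f)^2$. Also $|\Delta_i|\le4|f_{\tau_i}-\hat X_{\tau_i}|$, so (1) gives $\mathbb E\sum_i|\Delta_i|/\Lambda_{\tau_i}\le4D(f)$. Since $\Delta_i$ is $\mathcal F_{\tau_i}$-measurable, Lemma 4.2 yields
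$$\big|\Psi(f)-\Psi(\hat X)-D(f)^2\big|\le4\varepsilon D(f).\tag{6}$$

Let $S=\max_{f\in\mathcal G}|\hat\Psi_N(f)-\Psi(f)|$. For every $f\in\mathcal G$ we have $\Psi(\hat f)\le\Psi(f)+2S$. By (6), this implies $(D(\hat f)-2\varepsilon)^2\le(D(f)+2\varepsilon)^2+2S$. Therefore
$$\|\hat f-\hat X\|\le D(\hat f)+2\sqrt{kh}\le\|f-\hat X\|+4\varepsilon+\sqrt{2S}+2\sqrt{kh}.$$

It remains to bound $S$. Let $n$ be the number of observations and $n_{t-}$ the number before $t$. By (1),
$$\mathbb E\,n^2=\mathbb E\int_0^1(2n_{t-}+1)\Lambda_t\,dt\le b^2+b\le(1+b)^2 .$$
We have $|\ell(f)|\le4Vn$ for all $f$. Symmetrisation and the maximal inequality for finitely many Rademacher sums (Boucheron et al., 2013), applied conditionally on the data, give
$$\mathbb ES\le2\sqrt{\frac{2\log(2|\mathcal G|)\,\mathbb E[(4Vn)^2]}N}\le8\sqrt2\,(1+b)V\sqrt{\frac{\log(2|\mathcal G|)}N}.$$
Jensen's inequality and $16\sqrt2<25$ complete the proof. ∎

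Consistency does not require knowledge of the parameters. Let $f^1,f^2,\dots$ be a sequence of forecasters that is $\|\cdot\|$-dense among all forecasters, in every model. For example, take rational polynomials in time and history, one for each number of past observations up to some bound and zero beyond it, projected onto the unit ball. These are dense by the Stone–Weierstrass theorem and the density of continuous functions in $L^2$.

**Corollary 4.3.** *There is a single learning rule such that $\mathbb E\|\hat f-\hat X\|\to0$ in every model that satisfies Assumptions 1 and 2 with $\kappa=0$, for some unknown $a,b,L,\beta$.*

*Proof.* Use (3) with $\mathcal G=\{f^1,\dots,f^N\}$, the bounds $b_N=1/a_N=\log\log N$, and
$$s=1,\qquad h=e^{-(\log N)^{1/2}},\qquad\delta=e^{-(\log N)^{1/4}} .$$
For a given model, Assumption 1 and (4) hold with these values once $N$ is large. By (2) the corresponding $\gamma$ is at least $1/\log\log N$, so $\varepsilon\to0$. Finally, $kh\to0$ and $V=N^{o(1)}$, so every term in Theorem 4.1 tends to zero. ∎

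**Remark 4.4.** The proof of Theorem 4.1 uses only that $H$ is recorded and predictable. It therefore also covers histories with further covariates, and forecasts issued with a fixed lead time. If the coordinates of $X$ are observed at different times, it applies to each coordinate whose own intensity satisfies the assumptions, with $H$ containing the past observations of all coordinates.

## 5 Minimax rates

A *learner* maps $N$ records to a forecaster. It may be randomised, may know $\mathcal G$ and all parameters, and need not return an element of $\mathcal G$. The minimax error is
$$\mathcal E_N(\kappa):=\sup_{|\mathcal G|\le2^{\sqrt N}}\ \inf_{\hat f}\ \sup_{\mathcal P(\kappa)}\Big(\mathbb E\|\hat f-\hat X\|-\min_{f\in\mathcal G}\|f-\hat X\|\Big).$$
From now on, $c$ and $C$ denote positive constants that depend only on $a,b,L,\beta$ and may change from line to line.

**Theorem 5.1.** *Let $\gamma=\frac4\pi\arctan\sqrt{a/b}$.*

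1. *If $b\ge2a$, then for all sufficiently large $N$,*
$$\exp\big(-8\gamma\sqrt{\beta\log N}\big)\le\mathcal E_N(0)\le\exp\big(-\tfrac15\gamma\sqrt{\beta\log N}\big).$$
*For arbitrary $a<b$ the same holds with $8$ replaced by $5\sqrt{\log A}$, where $A=17b/(b-a)$.*

2. *For all sufficiently small $\kappa>0$ and all $N\ge\exp(C\log^3(1/\kappa))$,*
$$c\,\kappa^\gamma\le\mathcal E_N(\kappa)\le C\,\kappa^\gamma\log^3(1/\kappa).$$
*The lower bound holds for every $N$, and is witnessed by two models whose records have exactly the same law.*

*The upper bounds are attained by minimising $\hat\Psi_N$. The lower bounds already hold when $|\mathcal G|=2$, $\hat X\in\mathcal G$, the process $X$ is constant in time and observed without noise, and every path satisfies $|\Lambda_t-\Lambda_{t'}|\le\kappa+L|t-t'|^\beta$.*

A subpopulation with intensity zero would be invisible to any learner. Assumption 1 forbids it, but we will imitate it by a signed mixture of permitted intensities. The minimax error is then at least of the order of the inverse total variation of that mixture. We prepare the proof with four lemmas.

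### 5.1 Signed mixtures of sampling rules

A *configuration* is a finite set $\omega=\{t_1<\dots<t_n\}\subset(0,1]$. We integrate over configurations using Lebesgue measure on each ordered simplex and unit mass on $\varnothing$, and write $\|\cdot\|_1$ for the corresponding $L^1$ norm.

A *rule* is a measurable function $\lambda_t(\omega)\in[a,b]$ that depends on $\omega$ only through $\omega\cap(0,t)$. It is the intensity of a point process with density
$$p_\lambda(\omega)=\prod_{i=1}^n\lambda_{t_i}(\omega)\,\exp\Big(-\int_0^1\lambda_t(\omega)\,dt\Big)\tag{7}$$
(Daley and Vere-Jones, 2003, Section 7.2). The rule is *admissible* if $|\lambda_t(\omega)-\lambda_{t'}(\omega)|\le\kappa+L|t-t'|^\beta$ for all $t,t',\omega$.

For $z\in\mathbb C$ let $q_z(\omega):=z^{|\omega|}e^{-z}$. For $z\in[a,b]$ this is the density of a constant rule, while $q_0$ is the indicator of the empty configuration.

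**Definition 5.2.** A function $q$ on configurations is *$(K,\eta)$-representable* if there are a measurable family $(\lambda^u)$ of admissible rules and a complex measure $\nu$ with total variation $\|\nu\|\le K$ such that $\|q-\int p_{\lambda^u}\,\nu(du)\|_1\le\eta$.

**Lemma 5.3.** *If $q_0$ is $(K,\eta)$-representable with $\eta\le1/(4N)$, then $\mathcal E_N(\kappa)\ge1/(4K)$. The bound is witnessed by two models of the kind described at the end of Theorem 5.1. If $\eta=0$, their records have the same law.*

*Proof.* By using only the first coordinate we may assume $d=1$. By taking real parts we may assume that $\nu$ is real. Its total mass is at least $1-\eta$, so $K_0:=\|\nu\|\in[\frac12,K]$.

Draw $u$ from $|\nu|/K_0$, include it in $\mathcal F_0$, and generate the observation times with the rule $\lambda^u$. Let $\sigma=\frac{d\nu}{d|\nu|}(u)\in\{-1,1\}$. The two models are $X\equiv\sigma$ and $X\equiv-\sigma$, both observed without noise. They lie in $\mathcal P(\kappa)$. Let $\mathcal G$ consist of their optimal forecasts $\hat X^+$ and $\hat X^-$.

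The signed measure $\mathbb E[\sigma;\omega\in\cdot\,]$ has density $\chi=K_0^{-1}\int p_{\lambda^u}\nu(du)$, and $\|\chi-q_0/K_0\|_1\le\eta/K_0$. A record consists of $\omega$ and, if $\omega\ne\varnothing$, the value of $X$. The total variation distance between the two laws of a record is therefore
$$\int_{\omega\neq\varnothing}|\chi|\le\eta/K_0\le2\eta .$$
For $N$ records it is at most $\frac12$.

On the other hand, $m(t):=\mathbb E[\sigma;\tau_1\ge t]\ge(1-\eta)/K_0\ge1/(2K)$. Let $\|\cdot\|_\pm$ be the norms of the two models. Restricting to times before the first observation, every forecaster $f$ satisfies
$$\|f-\hat X^\pm\|_\pm\ge\int_0^1\big|\mathbb P(\tau_1\ge t)\,f(t,\varnothing)\mp m(t)\big|\,dt .$$
The two errors thus sum to at least $1/K$. Integrate this inequality against the minimum of the two laws of the training data, which has mass at least $\frac12$. The two expected errors of any learner then sum to at least $1/(2K)$. ∎

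The next lemma is the counterpart of Lemma 3.1. It explains why the same exponent appears in the upper and lower bounds.

**Lemma 5.4.** *Let $a<r\le b$ and $K\ge1$. Suppose that $q_z$ is $(K,\eta)$-representable for all $|z|=r$, measurably in $z$. Then $q_0$ is $(K^{\gamma_r},\eta)$-representable.*

*Proof.* For a nonzero polynomial $p$, let $B_1$ and $B_2$ be the maxima of $|p|$ on $[a,r]$ and on $\partial D_r$. On $D_r\setminus[a,r)$ the function
$$\log|p|-(1-\operatorname{Re}\Phi_r)\log B_1-\operatorname{Re}\Phi_r\,\log B_2$$
is subharmonic and bounded above. Its upper limit is nonpositive at every boundary point except possibly $z=r$. By the extended maximum principle, which permits finitely many exceptional boundary points (Ransford, 1995, Section 3.6), it is nonpositive everywhere. At $z=0$ this gives
$$|p(0)|\le B_1^{1-\gamma_r}B_2^{\gamma_r}\le\max\big(K^{\gamma_r}B_1,\ K^{\gamma_r-1}B_2\big).$$
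The right-hand side is a norm on $C([a,r])\oplus C(\partial D_r)$. By the Hahn–Banach and Riesz theorems, there are complex measures $\nu_1$ on $[a,r]$ and $\nu_2$ on $\partial D_r$ such that
$$p(0)=\int p\,d\nu_1+\int p\,d\nu_2\quad\text{for all polynomials }p,\qquad\|\nu_1\|+K\|\nu_2\|\le K^{\gamma_r}.$$
The identity extends to entire functions. Hence $q_0=\int q_x\,\nu_1(dx)+\int q_z\,\nu_2(dz)$ at every configuration.

The first integral is a mixture of constant rules. Substitute the given representations into the second. The resulting total variation is at most $K^{\gamma_r}$, and the error is at most $\|\nu_2\|\eta\le\eta$. ∎

### 5.2 Feedback with small jumps

**Lemma 5.5.** *Let $0<\kappa\le b-a$ and $r=b-\kappa/2$. For $|z|=r$, the function $q_z$ is $(40be^{2b}/\kappa,\,0)$-representable, measurably in $z$.*

*Proof.* Let $\theta=\kappa e^{-2b}/(8b)$ and $\zeta\in\{1,-\mathrm i\}$. For $n\ge0$ and $t\in[0,1]$ put
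$$W_n(t):=r^ne^{-rt}+\theta\operatorname{Re}\big(\zeta z^ne^{-zt}\big).$$
The second term is at most $\kappa/(8b)$ times the first in absolute value. Define a rule by $\lambda_t=W_{n+1}(t)/W_n(t)$, where $n$ is the number of observations before $t$. Then $|\lambda_t-r|\le4r\cdot\kappa/(8b)\le\kappa/2$. The rule takes values in $[b-\kappa,b]$ and is therefore admissible.

Since $W_n'=-W_{n+1}$, we have $\lambda_t=-(\log W_n)'(t)$ between observations. The product (7) telescopes to $W_{|\omega|}(1)/W_0(0)$. Hence
$$\theta\operatorname{Re}(\zeta q_z)=W_0(0)\,p_\lambda-q_r .$$
The two values of $\zeta$ give the real and imaginary parts of $q_z$. As $W_0(0)\le\frac32$, the total variation is at most $5/\theta$. ∎

### 5.3 Feedback without jumps

For $\kappa=0$ the last construction is not available. Instead we give the hidden intensity a signed distribution that has the same first $k$ moments as a point mass at $z$. Each observation uses up one of these moments. A continuous flow restores it within time $h$. The imitation then fails only if $k$ observations fall into one window of length $h$, or if their total number is exceptionally large.

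**Lemma 5.6.** *Let $\kappa=0$, $r=(a+b)/2$ and $A=17b/(b-a)$. Let $k\ge2$ and $M\ge1$ be integers and let $h\in(0,1]$. For $|z|=r$, the function $q_z$ is $(K,\eta)$-representable, measurably in $z$, with*
$$K=CM(k+1)^2A^kh^{-\beta}\ge1,\qquad\eta=CK\Big(\frac{b^M}{M!}+h^{k-1}\Big).$$

*Proof.* **Step 1: matching moments.** Let $J=[r,b]$, let $\mu$ be the uniform probability measure on $J$, and write $\bar x=(2x-r-b)/(b-r)$. With the Legendre polynomials $P_j$, define
$$g(x):=\sum_{j=0}^k(2j+1)P_j(\bar z)P_j(\bar x).$$
The bar denotes this affine map, also at the complex point $z$. By orthogonality,
$$\int_Jp\,g\,d\mu=p(z)\quad\text{for every polynomial }p\text{ of degree at most }k.\tag{8}$$
We have $|P_j|\le1$ on $[-1,1]$, and Laplace's integral formula gives $|P_j(w)|\le(2|w|+1)^j$ for $w\in\mathbb C$. Since $|\bar z|\le8b/(b-a)$, it follows that $|g|\le G:=(k+1)^2A^k$ on $J$.

Set $\theta=c_0h^\beta/(MG)$, where $0<c_0\le e^{-2b}/2$ will be chosen in Step 3.

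**Step 2: the target densities.** Call a configuration *regular* if it has at most $M$ points and no closed interval of length $h$ contains $k$ of them. Initial parts of regular configurations are regular.

Let $\phi(u)=\max(1-u/h,0)$ and $\zeta\in\{1,-\mathrm i\}$. For a regular configuration $t_1<\dots<t_n$, a time $t\in[t_n,1]$ (with $t_0=0$) and $x\in J$, define
$$\Pi(t,x):=\prod_{i=1}^n\big(z+\phi(t-t_i)(x-z)\big),\qquad W(t,x):=x^ne^{-xt}+\theta\operatorname{Re}\big(\zeta g(x)e^{-zt}\,\Pi(t,x)\big).$$
We use the following properties.

- By regularity, $\Pi(t,\cdot)$ is a polynomial of degree at most $k-1$. Also $\Pi(t,z)=z^n$.
- Each factor of $\Pi$ is a convex combination of $z$ and $x$, so its modulus is at most $x$. Hence $W(t,x)\ge\frac12e^{-b}x^n$ and $W(0,x)\le\frac32$.
- Since $\phi(0)=1$, adding an observation at time $t$ multiplies $W(t,x)$ by $x$.

Between observations, and away from the finitely many times $t_i+h$,
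$$\partial_tW+xW=\theta\operatorname{Re}\Big(\zeta g(x)e^{-zt}\big[(x-z)\Pi+\partial_t\Pi\big]\Big).\tag{9}$$
The square bracket is a polynomial in $x$ of degree at most $k$ that vanishes at $x=z$. By (8), the integral of (9) over $J$ is zero.

**Step 3: the flow.** Define
$$v(t,x):=-\frac1{W(t,x)}\int_r^x\big(\partial_tW(t,y)+yW(t,y)\big)\,dy .$$
This field is smooth in $x$, piecewise smooth in $t$, and vanishes at both endpoints of $J$. It satisfies
$$\partial_tW+\partial_x(vW)=-xW.\tag{10}$$
For $y\in[r,x]$ we have $|y-z|\le2y$, so the square bracket in (9), evaluated at $y$, has modulus at most
$$2y^{n+1}+2y^n\sum_i|\phi'(t-t_i)|\le2(1+b)\,x^n\Big(1+\sum_i|\phi'(t-t_i)|\Big).$$
The factor $x^n$ cancels against the lower bound on $W$. Therefore
$$|v(t,x)|\le C_1\theta G\Big(1+\sum_{i\le n}|\phi'(t-t_i)|\Big),\qquad C_1=4b(1+b)e^{2b}.$$

For $x\in J$, let $\lambda^x_t(\omega)$ be the continuous solution of $\dot\lambda_t=v(t,\lambda_t)$ with $\lambda_0=x$. Here $v$ is the field associated with $\omega\cap(0,t)$, and $v:=0$ once this configuration is no longer regular. Then $\lambda^x$ is a rule, and $x\mapsto\lambda_t^x(\omega)$ is an increasing diffeomorphism of $J$.

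At most $M$ observations contribute to the bound on $v$. Integrating it gives
$$|\lambda^x_t-\lambda^x_{t'}|\le C_1\theta G\Big(|t-t'|+M\min\Big(\frac{|t-t'|}h,1\Big)\Big)\le2C_1c_0\,|t-t'|^\beta .$$
With $c_0=\min(e^{-2b}/2,\,L/(2C_1))$, every $\lambda^x$ is admissible. The construction is measurable in $(x,z)$.

**Step 4: the law of the observation times.** Fix a regular $\omega$, and let $W(t,\cdot)$ be built from its points up to time $t$. Consider $U_t=W(t,\lambda_t^x)\,\partial_x\lambda^x_t$. Between observations, (10) gives $\dot U_t=-\lambda_t^xU_t$. At an observation, $U$ is multiplied by $\lambda^x_{t_i}$. Comparing with (7), we get
$$W(1,\lambda^x_1)\,\partial_x\lambda_1^x=W(0,x)\,p_{\lambda^x}(\omega).$$
Integrate in $x$, substitute $y=\lambda_1^x$, and apply (8) to $\Pi(1,\cdot)$:
$$\int_JW(0,x)\,p_{\lambda^x}(\omega)\,\mu(dx)=\int_JW(1,y)\,\mu(dy)=\int_Jq_y(\omega)\,\mu(dy)+\theta\operatorname{Re}\big(\zeta q_z(\omega)\big).$$
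Using both values of $\zeta$, we obtain a mixture of admissible rules with total variation at most $K:=5/\theta$ that equals $q_z$ on all regular configurations.

On the remaining configurations, the difference is at most $(K+e^b)b^{|\omega|}=(K+e^b)e^bq_b(\omega)$. Under the Poisson density $q_b$, counting $M$-tuples, and $k$-tuples of span at most $h$, shows that these configurations have probability at most
$$\frac{b^M}{M!}+\frac{b\,(bh)^{k-1}}{(k-1)!}\le\frac{b^M}{M!}+be^bh^{k-1}.$$
This gives the stated $\eta$. ∎

### 5.4 Proof of Theorem 5.1

**Lower bound in part 1.** Apply Lemma 5.6 with
$$M=\lceil\log N\rceil,\qquad k=1+\Big\lceil\sqrt{2\beta\log N/\log A}\Big\rceil,\qquad h=N^{-2/(k-1)} .$$
Then $\log K\le2\sqrt{2\beta\log A\,\log N}+O(\log\log N)$. Also $\eta\le N^{-2+o(1)}$, which is at most $1/(4N)$ for large $N$. Since $r\ge b/2$, (2) gives $\gamma_r\le\sqrt2\,\gamma$. Lemmas 5.4 and 5.3 yield
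$$\mathcal E_N(0)\ge\tfrac14K^{-\gamma_r}\ge\exp\Big(-(4+o(1))\,\gamma\sqrt{\beta\log A\,\log N}\Big).$$
If $b\ge2a$, then $A\le34$ and $4\sqrt{\log A}<8$.

**Upper bound in part 1.** Apply Theorem 4.1 with
$$s=1,\qquad h=\exp\Big(-\sqrt{\log N/(5\beta)}\Big),\qquad\delta=(L/b+b)\,h^\beta .$$
Condition (4) holds for large $N$. We have $k=(1+o(1))\beta\log(1/h)$, so $V=N^{1/5+o(1)}$. Since $\log(2|\mathcal G|)\le2\sqrt N$, the last term of the bound is at most $N^{1/10-1/8+o(1)}$. As $\beta\gamma\le1$, the terms $4\varepsilon+2\sqrt{kh}$ are at most
$$C\sqrt k\,h^{\beta\gamma/2}=\exp\Big(-\Big(\frac1{2\sqrt5}+o(1)\Big)\gamma\sqrt{\beta\log N}\Big).$$
The claim follows because $2\sqrt5<5$.

**Lower bound in part 2.** Lemmas 5.5, 5.4 and 5.3, with $\eta=0$, give for every $N$
$$\mathcal E_N(\kappa)\ge\frac14\Big(\frac\kappa{40be^{2b}}\Big)^{\gamma_r},\qquad r=b-\frac\kappa2 .$$
We have $0\le\gamma_r-\gamma\le C\kappa$, and $\kappa\log(1/\kappa)$ stays bounded as $\kappa\to0$. The right-hand side is therefore at least $c\kappa^\gamma$.

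**Upper bound in part 2.** Apply Theorem 4.1 with
$$s=\frac1{\log(1/\kappa)},\qquad h=\kappa^{2/\beta},\qquad\delta=\Big(\frac{1+L}b+b\Big)\kappa .$$
For small $\kappa$, condition (4) holds and $k\le C\log^2(1/\kappa)$. Since $\kappa^{-s}=e$, we get $\varepsilon\le C\kappa^\gamma\log^3(1/\kappa)$. Moreover, $\sqrt{kh}\le C\kappa\log(1/\kappa)$ and $\log V\le C\log^3(1/\kappa)$. The last term of the bound is at most $C\sqrt V\,N^{-1/8}$. This is at most $\kappa$ once $N\ge\exp(C\log^3(1/\kappa))$ with $C$ large enough. ∎

**Remark 5.7.** By (2), $\gamma^2$ equals $a/b$ up to an absolute factor. For $\kappa=0$ and $b\ge2a$, part 1 therefore says that
$$\exp\Big(\Theta\Big(\frac b{a\beta}\log^2\frac1\varepsilon\Big)\Big)$$
trajectories are necessary and sufficient for error $\varepsilon$, as $\varepsilon\to0$, with absolute constants in $\Theta$. In particular, no learner has a polynomial rate.

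## 6 Examples of models satisfying the assumptions

Consider a hidden vector-valued state
$$Z_t=Z_0+\int_0^t\mu_u\,du+\int_0^t\Sigma_u\,dB_u+Q_t+\sum_{i:\,\tau_i\le t}\xi_i .$$
Here $B$ is a Brownian motion. The coefficients $\mu$ and $\Sigma$ are predictable and bounded by $\Gamma$ in the Euclidean and Frobenius norms. The process $Q$ is a pure jump process whose jump sizes and jump intensity are bounded by $\Gamma$, and which does not jump at observation times. The $\xi_i$ are $\mathcal F_{\tau_i}$-measurable with $|\xi_i|\le\kappa$. All of these may depend on the entire hidden and recorded past.

Let $\Lambda_t=\psi(Z_{t-})$ for a $1$-Lipschitz function $\psi$ with values in $[a,b]$. Bounding each term of $Z$ separately, with the Itô isometry for the stochastic integral, the left-hand side of Assumption 2 is at most
$$\kappa+\Gamma u+\Gamma\sqrt u+\Gamma^2u .$$
The model thus lies in $\mathcal P(\kappa)$ with $\beta=\frac12$ and $L=2\Gamma+\Gamma^2$. If $\Sigma=0$, one can take $\beta=1$. The process $X$ is arbitrary.

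**Example 6.1 (Hidden severity with gradual treatment).** Let $Z$ be a diffusion that drives both the recorded variable and the wish to see a doctor. Treatments prescribed at visits may change its drift and volatility in any bounded way. Then $\kappa=0$, and Corollary 4.3 applies.

**Example 6.2 (Hidden disease stages).** Let $Z$ be a finite-state jump process whose transition rates depend on past visits and recorded values. The intensity jumps when the stage changes, but not at visits. Again $\kappa=0$, now with $\beta=1$.

**Example 6.3 (Self-exciting observations).** If each observation immediately raises or lowers the intensity by at most $\kappa$, the method reaches error $O(\kappa^\gamma\log^3(1/\kappa))$ without a model for this reaction.

## 7 Conclusion

The optimal forecast can be learned under hidden confounding and feedback together, provided the intensity reacts continuously to observations. The price is a quasi-polynomial number of trajectories. An immediate reaction of size $\kappa$ leaves an error of order $\kappa^\gamma$, up to logarithmic factors, where $\gamma<1$ depends only on the ratio $b/a$.

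We have not determined the absolute constant in part 1 of Theorem 5.1, nor the power of the logarithm in part 2. Scheduled appointments and waiting periods after a visit violate Assumption 1 and are not covered. Finally, the lower bounds hold for a constant process observed without noise, so smoothness assumptions on the process cannot improve these rates.
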